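# The price of symmetry in robust auction design under multiple priors

Claude

*Autonomous unpublished manuscript*

**Abstract** When buyers are identical, optimal auctions are usually sought among symmetric mechanisms. We determine the cost of this restriction in the single good model of Koçyiğit, Bayrak and Pınar, where valuations lie in $\{1,\dots,m\}$ and the seller and the buyers are all ambiguity averse with the same finite set of i.i.d. priors. For each fixed number $n\ge2$ of buyers and nonnegative payments, the largest ratio between the optimal worst case revenue and that of the best symmetric direct mechanism is $(c_n+o(1))\ln m$ as $m\to\infty$. The constant $c_n$ is explicit, with $c_2=2/3$ and $c_n\to1$. Hence the two buyer mixed integer program proposed for this model can miss all but a vanishing fraction of the attainable revenue. If the seller may pay the buyers, the sharp constant is $1-1/n$. With at most $k$ priors and fixed $n$, the largest ratio has order $\min\{k,\ln m\}$ in both cases.

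**Keywords** Optimal auction design · Multiple priors · Ambiguity · Symmetric mechanisms · Lower bounds

## 1 Introduction

An auction specifies an allocation and a payment for every buyer at every profile of bids. If the buyers look alike to the seller, it is customary to give all of them the same rule. In the classical theory nothing is lost this way. The incentive constraints are linear, so an optimal auction can be averaged over all relabelings of the buyers.

Koçyiğit et al. (2018) study auctions in which the valuation distribution is only known to belong to a finite set $\mathcal P$. They first consider an ambiguity averse seller whose auction must be truthful under each prior. This gives a linear program, and averaging applies. They then let the buyers be ambiguity averse as well, keep a single rule for all buyers, and develop a mixed integer program and an algorithm for two buyers. In this second problem an incentive constraint compares two minima over $\mathcal P$, so the averaging argument is no longer available.

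In this paper we ask how far the solution of the second problem can be improved by treating identical buyers differently. The gain turns out to be unbounded. An ambiguity averse buyer needs almost no information rent if there is a prior under which he is almost never served. In a symmetric auction such a prior excludes all buyers at once, and an ambiguity averse seller cannot afford that. In an asymmetric auction each buyer can be made to fear a different prior, so that every prior excludes at most one of them.

Sect. 2 reviews related work. Sect. 3 gives the formulation and two lemmas on truthful rules. Sect. 4 constructs prior sets on which symmetric auctions perform poorly. Sect. 5 proves matching bounds by turning an arbitrary auction into a symmetric one. Sect. 6 concludes.

Our contributions, for a fixed number $n\ge2$ of buyers and types $\{1,\dots,m\}$, are the following.

1. With nonnegative payments, as required by Koçyiğit et al. (2018), the largest factor lost by symmetric direct mechanisms over all finite prior sets is $(c_n+o(1))\ln m$, where
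$$c_n=\frac{n-1}{1+\theta+\dots+\theta^{n-1}},\qquad \theta=\Big(1-\frac1n\Big)^{1/(n-1)}\tag{1}$$
(Theorems 1 and 2). Here $c_2=2/3$, $c_3\approx0.805$ and $c_n=1-\frac1{2n}+O(n^{-2})$. A random posted price that ignores $\mathcal P$ never loses more than $1+\ln m$. Thus, on our instances, even an exact solution of the mixed integer program earns at most $3/2+o(1)$ times as much as that price.
2. When payments may be negative, the largest factor is $(1-1/n+o(1))\ln m$ (Theorems 1 and 3). So the loss is not caused by the sign constraint on payments, although that constraint changes the sharp constant.
3. With at most $k$ priors, the largest factor is $\Theta(\min\{k,\ln m\})$ under either convention (Theorem 4).

## 2 Literature review

Myerson (1981) solved the single good problem for a known product distribution. The restriction to symmetric auctions for identical buyers is standard; see Maskin and Riley (1984), and Daskalakis and Weinberg (2012) for a general averaging theorem. Asymmetric auctions are known to help with identical buyers when the seller designs their information (Bergemann and Pesendorfer 2007), when communication is bounded (Blumrosen et al. 2007), or when participation is costly (Celik and Yilankaya 2009). None of these features is present here. Deb and Pai (2017) and Tzamos and Wilkens (2014) study symmetric auctions for buyers with different distributions, whereas our buyers are i.i.d. under every prior.

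We use the maxmin expected utility model of Gilboa and Schmeidler (1989). Bose et al. (2006) showed that the seller gains from fully insuring maxmin buyers who face more ambiguity than she does. Several of our rules use their idea of full insurance. The link between information rents and allocations under pessimistic beliefs appears in their work and in Bodoh-Creed (2012) and Wolitzky (2016). Lemma 1 below is a discrete inequality of this kind. Bose and Daripa (2009) extract surplus from maxmin buyers with a dynamic mechanism, and Di Tillio et al. (2017) use a deliberately ambiguous one. Our mechanisms are static and fully specified.

The closest work is Koçyiğit et al. (2018), whose Sect. 4 defines the symmetric problem studied here. Koçyiğit et al. (2020) impose the incentive constraints separately for each prior, which keeps them linear. We know of no earlier analysis of the revenue lost to symmetry when identical buyers have maxmin preferences.

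Three further ingredients are borrowed. Random prices with density proportional to the reciprocal of the price are familiar from robust pricing (Bergemann and Schlag 2008). The use of opponents' bids as signals goes back to Crémer and McLean (1988), and Fu et al. (2018) use it to separate classes of auctions with correlated values. The rounding step in Sect. 5.4 follows Lenstra et al. (1990).

## 3 Auction design problem with and without symmetry

### 3.1 Formulation

There are $n\ge2$ buyers, a type set $T=\{1,\dots,m\}$, and a finite nonempty set $\mathcal P$ of probability mass functions with full support on $T$. Under $f\in\mathcal P$ the valuations are i.i.d. with law $f$. We write $s\in T^{n-1}$ for the reports of a buyer's opponents and $E_f$ for expectation over $s$. Throughout, $L=\ln m$ and $H_j=\sum_{i\le j}1/i$.

A *rule* is a pair of real functions $a(j,s)$ and $p(j,s)$, the allocation and payment of a buyer who reports $j$. We put
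$$A_f(j)=E_f\,a(j,s),\qquad P_f(j)=E_f\,p(j,s),\qquad U(j)=\min_{f\in\mathcal P}\{jA_f(j)-P_f(j)\}.$$
Superscripts and tildes on $a,p$ carry over to $A,P$. The rule is *truthful* if it satisfies the individual rationality and incentive compatibility constraints
$$U(i)\ge0,\qquad U(i)\ge\min_{f\in\mathcal P}\{iA_f(j)-P_f(j)\}\qquad\forall i,j\in T.\tag{2}$$
Multiplying a rule by a positive constant preserves (2). A rule is *symmetric* if it is invariant under permutations of $s$. Averaging a rule over these permutations changes neither $A_f$ nor $P_f$.

A *mechanism* gives each buyer $r$ a truthful rule $(a^r,p^r)$ such that
$$a^r\ge0,\qquad \sum_{r=1}^n a^r(v_r,v_{-r})\le1\qquad\forall v\in T^n.$$
Its worst case revenue is $\min_{f\in\mathcal P}\sum_r\sum_j f_jP^r_f(j)$. The mechanism is *symmetric* if all buyers have the same symmetric rule.

Let $\mathrm{OPT}(\mathcal P)$ be the supremum of the worst case revenue over mechanisms with nonnegative payments. Let $\mathrm{SYM}(\mathcal P)$ be the supremum over the symmetric ones among them. For $n=2$, $\mathrm{SYM}(\mathcal P)$ is twice the value of problem (22)–(27) of Koçyiğit et al. (2018), whose objective is revenue per buyer. We write $\mathrm{OPT}^\pm$ and $\mathrm{SYM}^\pm$ when payments of either sign are allowed. The *prices of symmetry* are
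$$\Gamma(n,m)=\sup_{\mathcal P}\frac{\mathrm{OPT}(\mathcal P)}{\mathrm{SYM}(\mathcal P)},\qquad \Gamma^\pm(n,m)=\sup_{\mathcal P}\frac{\mathrm{OPT}^\pm(\mathcal P)}{\mathrm{SYM}^\pm(\mathcal P)}.$$
In any mechanism, individual rationality gives
$$P^r_f(j)\le jA^r_f(j)\le j\qquad\forall r,j,f.\tag{3}$$

**Proposition 1** *For every $\mathcal P$, $\mathrm{OPT}^\pm(\mathcal P)\le H_m\,\mathrm{SYM}(\mathcal P)$.*

*Proof* By (3), the revenue of any mechanism under $f$ is at most the expected highest valuation. Now draw the price $i$ with probability $1/(iH_m)$, and sell at that price to a uniformly chosen buyer among those who report at least $i$. Truthful reporting is optimal and gives nonnegative utility at every $s$, so (2) holds. The revenue under $f$ is $\sum_i\Pr(\max_r v_r\ge i)/H_m$, which is the expected highest valuation divided by $H_m$. □

For $\gamma\in(0,1]$, let $K$ be binomial with parameters $n-1$ and $\gamma$, and define
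$$\pi(\gamma)=\Pr(K=0)=(1-\gamma)^{n-1},\qquad \beta(\gamma)=E\frac1{K+1}=\frac1n\sum_{l=0}^{n-1}(1-\gamma)^l,$$
$$\xi(\gamma)=E\Big[\frac K{K+1}\,\Big|\,K\ge1\Big]=\frac{1-\beta(\gamma)}{1-\pi(\gamma)}.$$
The formulas show that $\beta$ and $\pi/\beta$ are decreasing, that $\beta\ge1/n$, and that $|\beta'|\le n/2$. Also $1/2\le\xi\le1-1/n$. The function $\xi$ is nondecreasing, because the law of $K$ given $K\ge1$ increases with $\gamma$ in the likelihood ratio order. With $\theta$ from (1) and $\gamma_n=1-\theta$, we have
$$\pi(\gamma_n)=1-\frac1n,\qquad c_n=\frac{\pi(\gamma_n)}{\beta(\gamma_n)}\ge\frac12,\qquad \gamma_n\ge\frac1{n^2},$$
the last by Bernoulli's inequality.

### 3.2 Price menus and information rents

A *price menu* $(\alpha,\tau)$ consists of a nonnegative nondecreasing function $\alpha$ on $T$, with $\alpha(0)=0$ by convention, and the payments
$$\tau(j)=\sum_{i\le j}i\,\big(\alpha(i)-\alpha(i-1)\big)=j\alpha(j)-\sum_{i<j}\alpha(i).$$
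We do not require $\alpha\le1$. A price menu is a nonnegative combination of posted prices. Hence $\tau\ge0$ and
$$i\alpha(i)-\tau(i)\ge\max\{0,\ i\alpha(j)-\tau(j)\}\qquad\forall i,j\in T.\tag{4}$$

**Lemma 1** *For a truthful rule with $a\ge0$, let $\omega(j)=\min_fA_f(j)$ and $\bar\omega(j)=\max_{i\le j}\omega(i)$, and let $(\bar\omega,\bar\tau)$ be the corresponding price menu. Then*
$$U(i)\ge U(j)+(i-j)\,\omega(j)\qquad\forall i>j,\tag{5}$$
$$P_f(j)\le j\big(A_f(j)-\omega(j)\big)+\bar\tau(j)\qquad\forall j\in T,\ f\in\mathcal P.\tag{6}$$

*Proof* For $i>j$ and every $f$, we have $iA_f(j)-P_f(j)\ge U(j)+(i-j)\omega(j)$. So (2) gives (5).

Next we show by induction that $U(i)\ge\sum_{l<i}\bar\omega(l)$. For $i=1$ this is individual rationality. For $i>1$, apply (5) with a $j<i$ such that $\omega(j)=\bar\omega(i-1)$, and use the hypothesis for $j$. Thus $U(j)\ge j\bar\omega(j)-\bar\tau(j)\ge j\omega(j)-\bar\tau(j)$. Since $P_f(j)\le jA_f(j)-U(j)$, (6) follows. □

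The next lemma makes an arbitrary rule truthful by adding terms that do not depend on the opponents.

**Lemma 2** *Let $(\tilde a,\tilde p)$ be any rule and $(\alpha,\tau)$ a price menu. For each $j$, choose $h_j\in\mathcal P$ minimizing $j\tilde A_f(j)-\tilde P_f(j)$, and define the corrections*
$$x_j=\alpha(j)-\tilde A_{h_j}(j),\qquad q_j=\tau(j)-\tilde P_{h_j}(j).$$
*Then the rule $a(j,s)=\tilde a(j,s)+x_j$, $p(j,s)=\tilde p(j,s)+q_j$ is truthful.*

*Proof* The corrections shift the utility of type $j$ by the same amount under all priors. So $h_j$ is still a minimizer, and $U(j)=j\alpha(j)-\tau(j)$. Under $h_j$, type $i$ obtains $i\alpha(j)-\tau(j)$ from reporting $j$, and his worst case utility from this report is no larger. Now (4) gives (2). □

## 4 Prior sets on which symmetric auctions fail

### 4.1 The prior sets

The types $1,\dots,n+1$ will serve as signals, and we call them *colors*. Fix integers $n+1<j_1<\dots<j_N=m$ and a real number $Z\ge1$. Put
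$$Q=\sum_{l=1}^N\frac Z{j_l},\qquad S=1+\sum_{l=1}^{N-1}\Big(1-\frac{j_l}{j_{l+1}}\Big),$$
and assume $Q\le1/(6n^2)$. Note that $1/m\le Z/m\le Q$.

Let $\delta_i$ be the point mass at $i$. To obtain full support, we replace a distribution $\mu$ by $\mu^\circ$, where $\mu^\circ_i=(1-1/m)\mu_i+1/m^2$. Let $w_c=n/(n-1)$ for $c\le n$, and let $w_{n+1}=1$. The set $\mathcal P_0$ consists of the $(n+1)N$ priors
$$f^{c,l}=\Big[\Big(1-\frac{w_cZ}{j_l}\Big)\delta_c+\frac{w_cZ}{j_l}\,\delta_{j_l}\Big]^\circ,\qquad 1\le c\le n+1,\quad 1\le l\le N.$$
Since $w_cZ/j_l\le2Q$, the opponents' bids usually reveal $c$ but say little about $l$.

The set $\mathcal P_1$ consists of $\mathcal P_0$ and one more prior,
$$g=\Big[\theta\,\delta_{n+1}+\theta\sum_{l=1}^N\frac Z{j_l}\,\delta_{j_l}+\zeta\,\delta_m\Big]^\circ,\qquad \zeta=\gamma_n-\theta Q\ge2Q.$$
It has the two properties
$$g\ge\theta f^{n+1,l}\ \text{ pointwise for every } l,\qquad g_m\ge\gamma_n-2Q.\tag{7}$$

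### 4.2 An asymmetric auction

**Proposition 2** *For $\mathcal P\in\{\mathcal P_0,\mathcal P_1\}$, we have $\mathrm{OPT}(\mathcal P)\ge nZ(1-3n^2Q)$.*

*Proof* Start from the following rule for buyer $r$. He receives the good and pays his report $j$ if $j>n+1$ and all his opponents report one and the same color $c\ne r$. Otherwise he receives and pays nothing. At most one buyer is served at any profile.

Truthful utility under this rule is identically zero, so in Lemma 2 we may take $h_j=f^{r,1}$ for all $j$. Under this prior a report $j>n+1$ wins with probability $\epsilon_0=nm^{-2(n-1)}$. Use the price menu $\alpha(j)=\epsilon_0H_j$, $\tau(j)=\epsilon_0j$. The corrections are
$$(x_j,q_j)=\begin{cases}(\epsilon_0(H_j-1),\,0)&\text{if } j>n+1,\\ (\epsilon_0H_j,\,\epsilon_0j)&\text{if } j\le n+1.\end{cases}$$
They are nonnegative, and the total allocation is at most $1+n\epsilon_0H_m\le1+n^2Q$. Dividing all rules by $1+n^2Q$ gives a mechanism with nonnegative payments.

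We bound the revenue before this division. Under $f^{c,l}$ there are $n/w_c$ buyers $r\ne c$. Each of them pays $j_l$ with probability at least $(1-1/m)^n(w_cZ/j_l)(1-2Q)^{n-1}$. The revenue is therefore at least $nZ(1-3nQ)$.

Under $g$, each buyer pays $m$ with probability at least $(1-1/m)^n\zeta\theta^{n-1}$. As $\zeta\theta^{n-1}\ge Q\ge Z/m$, the same bound holds. Finally, $(1-3nQ)/(1+n^2Q)\ge1-3n^2Q$. □

*Remark 1* In this auction a truthful buyer's utility is nonnegative and does not depend on the other bids. The single prior $f^{r,1}$ deters all misreports of buyer $r$. So he also cannot gain by randomizing his report to hedge against ambiguity.

### 4.3 Revenue of symmetric auctions

**Proposition 3** *With $\epsilon_1=6nQ+(n+2)/Z$,*
$$\mathrm{SYM}^\pm(\mathcal P_0)\le nZ\Big(\frac1{(1-1/n)S}+\epsilon_1\Big),\qquad \mathrm{SYM}(\mathcal P_1)\le nZ\Big(\frac1{c_nS}+\epsilon_1\Big).$$

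*Proof* Take a symmetric mechanism for either problem, with worst case revenue $R$. Put $\Delta=(R/n-n-2)/Z$. If $\Delta\le0$ there is nothing to prove, so let $\Delta>0$. Write $u_l=U(j_l)/j_l$.

Consider one buyer's expected payment under $f=f^{c,l}$. By (3), the color contributes at most $n+1$ and the uniform component at most $1$. By symmetry the total is at least $R/n$. Hence
$$P_{f^{c,l}}(j_l)\ge j_l\Delta/w_c.\tag{8}$$
For every prior $h$, the definition of $U$ gives
$$A_h(j_l)\ge u_l+P_h(j_l)/j_l.\tag{9}$$
Thus $A_{f^{c,l}}(j_l)\ge u_l+(1-1/n)\Delta$. The priors $f^{c,l}$ and $f^{c,l'}$ are within total variation distance $2Q$, and $0\le a\le1$. It follows that
$$A_h(j_l)\ge u_l+D\quad\forall h\in\mathcal P_0,\qquad\text{where } D=(1-1/n)\Delta-2nQ.\tag{10}$$

In the problem with $\mathcal P_1$, payments are nonnegative. Then (7) and (8) give
$$P_g(j_l)\ge\theta^{n-1}P_{f^{n+1,l}}(j_l)\ge(1-1/n)\,j_l\Delta,$$
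so by (9) the inequality in (10) also holds for $h=g$.

In both problems, therefore, $\omega(j_l)\ge u_l+D$ for all $l$. By (5),
$$u_{l+1}\ge u_l+\Big(1-\frac{j_l}{j_{l+1}}\Big)D.$$
Summing and using $u_1\ge0$, we obtain $\omega(m)\ge u_N+D\ge DS$.

For $\mathcal P_0$ we use $\omega(m)\le1$ and get $(1-1/n)\Delta\le1/S+2nQ$.

For $\mathcal P_1$, a buyer who reports $m$ together with $K$ opponents receives at most $1/(K+1)$, by symmetry. So (7) gives
$$\omega(m)\le A_g(m)\le\beta(g_m)\le\beta(\gamma_n)+nQ.$$
Since $S\ge1$, we get $(1-1/n)\Delta\le\beta(\gamma_n)/S+3nQ$. Both claims now follow from $R=nZ\big(\Delta+(n+2)/Z\big)$. □

### 4.4 Choice of the parameters

**Theorem 1** *For fixed $n\ge2$ and $m\to\infty$,*
$$\Gamma(n,m)\ge c_n\ln m-O(\ln\ln m),\qquad \Gamma^\pm(n,m)\ge\Big(1-\frac1n\Big)\ln m-O(\ln\ln m).$$
*Sets of $O(\ln^2m)$ priors suffice.*

*Proof* Let $Z=L^2$, $N=1+\lfloor L(L-5\ln L)\rfloor$ and $j_l=\lceil me^{-(N-l)/L}\rceil$. Before rounding, these numbers are at least $L^5$ and form a geometric sequence with ratio $e^{1/L}$. For large $m$ they are therefore distinct and exceed $n+1$, and
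$$Q\le\frac{L^{-3}}{1-e^{-1/L}}\le\frac2{L^2},\qquad 1-\frac{j_l}{j_{l+1}}\ge1-e^{-1/L}-L^{-5}\ge\frac1L-\frac1{L^2}.$$
Hence $S\ge L-O(\ln L)$ and $\epsilon_1=O(L^{-2})$. Now divide the bound of Proposition 2 by those of Proposition 3, using $\mathrm{OPT}^\pm\ge\mathrm{OPT}$. □

*Remark 2* The seller can assign the $n$ roles by a fair lottery and announce the result before bidding. This treats the buyers equally ex ante and keeps the revenue of Proposition 2. If the lottery is instead resolved after bidding and averaged into the rules, the rules become symmetric. On the instances above they then violate (2) for large $m$, by Proposition 3. That the timing of a lottery matters to an ambiguity averse agent is known in decision theory (Saito 2015). Here it is worth a factor of order $\ln m$.

## 5 Making an arbitrary auction symmetric

### 5.1 The solution approach

In Sects. 5.1–5.3 we assume $L\ge(4n)^4$ and put $\eta=L^{-1/4}\le1/(4n)$. Fix $\mathcal P$ and a mechanism, possibly with negative payments, whose worst case revenue is $z>0$. By (3), $z\le m$.

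We will use only the allocation rule of buyer 1. Let $\omega$, $\bar\omega$ and $\bar\tau$ be given by Lemma 1 for this buyer. Let $\hat a$ be the average of $a^1$ over permutations of $s$, and let $g^j\in\mathcal P$ satisfy $A^1_{g^j}(j)=\omega(j)$.

Put $t=\lceil\eta z\rceil\in T$. A type is *high* if it is at least $t$, and *low* otherwise. Let $K(s)$ be the number of high entries of $s$, and define
$$\gamma_f=\sum_{j\ge t}f_j,\qquad y_f=1-\pi(\gamma_f),\qquad b_f(j)=\frac{n-1+A^1_f(j)-\omega(j)}n\in\Big[\frac12,1\Big].$$
A prior is *light* if $\gamma_f<\eta^2$. In that case $y_f\le n\eta^2\le\eta/4$.

By (3), all low types together pay at most $\eta z$ in expectation. For high types, use (6) for buyer 1 and (3) for the other buyers. This gives
$$(1-\eta)z\le n\sum_{j\ge t}f_j\,j\,b_f(j)+\sum_{j\in T}f_j\bar\tau(j)\qquad\forall f\in\mathcal P.\tag{11}$$

**Lemma 3** *Let $0<\rho\le2/L$. Suppose that a symmetric truthful rule with $a\ge0$ has the following properties.*

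(i) *When all buyers use it, the total allocation never exceeds $1+5n\eta$.*

(ii) *$P_f(j)\ge\eta\bar\tau(j)+\eta t\,\mathbf 1[j\ge t]$ for all $f$ and $j$.*

(iii) *$P_f(j)\ge\eta\bar\tau(j)+\rho j\,(b_f(j)-\eta)$ for all light $f$ and high $j$.*

*Then dividing it by $1+5n\eta$ gives a symmetric mechanism with worst case revenue at least $\rho z(1-3\eta)/(1+5n\eta)$.*

*Proof* Consider the revenue before the division. If $f$ is not light, (ii) shows that it is at least $n\eta t\gamma_f\ge n\eta^4z\ge\rho z$.

If $f$ is light, use (ii) for low types and (iii) for high types. Since $b_f(j)-\eta\ge(1-2\eta)b_f(j)$ and $n\eta\ge\rho$, the revenue is at least $(1-2\eta)\rho$ times the right side of (11). This is at least $(1-3\eta)\rho z$. □

Both constructions below use the function
$$\lambda(j)=\frac1L\sum_{t<i\le j}\frac1i\in[0,1].$$
As a price menu, it charges a high type $j$ the amount $(j-t)/L$ and a low type nothing.

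### 5.2 Nonnegative payments

We want a high type $j$ to pay in proportion to
$$e_j(s)=\mathbf 1[K(s)=0]\ \frac{n-1+\hat a(j,s)-\omega(j)}n.$$
The fraction lies in $[0,1]$ and has expectation $b_f(j)$, so
$$0\le e_j\le1,\qquad E_fe_j\ge b_f(j)-y_f.\tag{12}$$
The payment correction in Lemma 2 is nonnegative only if this payment is small under the prior that the buyer fears most. The next lemma provides an allocation that makes him fear such a prior.

Let $\gamma^*=\max\{\gamma_n,\max_f\gamma_f\}$, and write $\pi^*,\beta^*,\xi^*$ for the values of $\pi,\beta,\xi$ at $\gamma^*$. Since $\pi/\beta$ is decreasing, $\pi^*\le c_n\beta^*$.

**Lemma 4** *For every high $j$ there is a permutation invariant function $d_j$ with $0\le d_j(s)\le1/(K(s)+1)$ such that*
$$\min_{f\in\mathcal P}E_fd_j=\beta^*,\qquad E_fe_j\le\pi^*+2\,(E_fd_j-\beta^*)\quad\forall f\in\mathcal P.$$

*Proof* For $\varepsilon\in[0,\xi^*]$ define
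$$d^\varepsilon(s)=\begin{cases}1-\varepsilon(1-e_j(s))&\text{if }K(s)=0,\\ 1/(K(s)+1)&\text{otherwise.}\end{cases}$$
This function is permutation invariant and lies in the required range. With $B_f=E_f\big[(1-e_j)\mathbf 1[K=0]\big]$ we have
$$1-E_fd^\varepsilon=\varepsilon B_f+\xi(\gamma_f)\,y_f,\qquad 1-E_fe_j=B_f+y_f.\tag{13}$$

We first find $\varepsilon$ with $\min_fE_fd^\varepsilon=\beta^*$. At $\varepsilon=0$ the minimum is $\beta(\max_f\gamma_f)\ge\beta^*$. If $\gamma^*=\max_f\gamma_f$, equality holds and we take $\varepsilon=0$.

Otherwise $\gamma^*=\gamma_n$, so $1-\beta^*=\xi^*/n$. On $\{K=0\}$ we have $1-e_j=(1+\omega(j)-\hat a(j,s))/n$. For $f=g^j$ this gives
$$B_f\ge\frac{(1+\omega(j))(1-y_f)-\omega(j)}n\ge\frac{1-2y_f}n.$$
Moreover $\xi(\gamma_f)\ge1/2\ge2(n-1)/n^2\ge2\xi^*/n$. So at $\varepsilon=\xi^*$, (13) yields $1-E_fd^\varepsilon\ge\xi^*/n$, that is, $E_fd^\varepsilon\le\beta^*$. The minimum is continuous in $\varepsilon$, so the desired $\varepsilon$ exists.

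Let $d_j=d^\varepsilon$. For every $f$ we have $\varepsilon\le\xi^*$ and $\xi(\gamma_f)\le\xi^*$, so (13) gives $1-E_fd_j\le\xi^*(1-E_fe_j)$. Subtracting this from $1-\beta^*=\xi^*(1-\pi^*)$, we obtain
$$E_fd_j-\beta^*\ge\xi^*(E_fe_j-\pi^*).$$
The left side is nonnegative and $\xi^*\ge1/2$, which completes the proof. □

**Theorem 2** *For fixed $n\ge2$ and $m\to\infty$,*
$$\Gamma(n,m)=c_n\ln m+O\big((\ln m)^{3/4}\big).$$
*The upper bound holds even for the ratio $\mathrm{OPT}^\pm(\mathcal P)/\mathrm{SYM}(\mathcal P)$.*

*Proof* The lower bound is Theorem 1. For the upper bound, put $\rho=1/((c_n+\eta)L)\le2/L=2\eta^4$. Let $\tilde a=\tilde p=0$ for low types, and for high types let
$$\tilde a(j,s)=(\lambda(j)+\eta)\,d_j(s),\qquad \tilde p(j,s)=\rho\,j\,e_j(s).$$
Apply Lemma 2 with the price menu
$$\alpha(j)=\beta^*\lambda(j)+2\eta\,\mathbf 1[j\ge t]+\eta\,\bar\omega(j).$$
The resulting rule is symmetric and truthful. For low types the corrections are $x_j=\eta\bar\omega(j)\in[0,\eta]$ and $q_j=\eta\bar\tau(j)$.

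Let $j$ be high. Since $\beta^*/L\le\eta$,
$$\tau(j)=\frac{\beta^*(j-t)}L+2\eta t+\eta\bar\tau(j)\ge\frac{\beta^*j}L+\eta t+\eta\bar\tau(j).\tag{14}$$
The prior $h=h_j$ minimizes $(\lambda(j)+\eta)E_fd_j-\rho E_fe_j$. Comparing it with a minimizer of $E_fd_j$ and using $0\le e_j\le1$, we find
$$0\le(\lambda(j)+\eta)(E_hd_j-\beta^*)\le\rho.\tag{15}$$
Therefore
$$x_j=(2-\beta^*)\eta+\eta\bar\omega(j)-(\lambda(j)+\eta)(E_hd_j-\beta^*)\in[\eta-\rho,\,3\eta]\subset[0,3\eta].$$
By Lemma 4, (15) and $4\eta^2\le1/n\le\beta^*$,
$$E_he_j\le\pi^*+2\rho/\eta\le c_n\beta^*+4\eta^3\le(c_n+\eta)\beta^*.$$
Hence $\tilde P_h(j)\le\beta^*j/L$, and (14) gives $q_j\ge\eta t+\eta\bar\tau(j)$.

All allocations and payments are thus nonnegative, and property (ii) of Lemma 3 holds. Property (iii) follows from (12), since $y_f\le\eta$ for light $f$. At a profile with $M\ge1$ high buyers, each of them has $K=M-1$, so the terms $\tilde a$ sum to at most $1+\eta$. The corrections add at most $3n\eta$, which proves (i).

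Lemma 3 now gives
$$\frac z{\mathrm{SYM}(\mathcal P)}\le\frac{(c_n+\eta)(1+5n\eta)}{1-3\eta}\,L=c_nL+O(nL^{3/4}).$$
This bound does not depend on $\mathcal P$ or on the mechanism fixed in Sect. 5.1. □

### 5.3 Payments of either sign

When payments may be negative, the seller can insure the buyers fully. Given $\tilde a$, put $\tilde p(j,s)=j\tilde a(j,s)$. Every prior is then a minimizer in Lemma 2, and we choose $h_j$ to attain $\mu_j=\min_f\tilde A_f(j)$. The corrected rule has
$$x_j=\alpha(j)-\mu_j,\qquad P_f(j)=j\big(\tilde A_f(j)-\mu_j\big)+\tau(j)\ge\tau(j).\tag{16}$$

**Theorem 3** *For fixed $n\ge2$ and $m\to\infty$,*
$$\Gamma^\pm(n,m)=\Big(1-\frac1n\Big)\ln m+O\big((\ln m)^{3/4}\big).$$

*Proof* By Theorem 1, it suffices to satisfy Lemma 3 with $\rho=n/((n-1)L)\le2\eta^4$. We use (16), with $\tilde a=0$ for low types. Both menus below equal $\eta\bar\omega$ on low types, so those types receive at most $\eta$ and pay $\eta\bar\tau(j)$. Let $y^*=\max_fy_f$, and let $j$ be high.

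*Case 1*: $y^*>\eta$. Take
$$\tilde a(j,s)=\mathbf 1[K(s)=0],\qquad \alpha(j)=(1-y^*+\eta)\,\mathbf 1[j\ge t]+\eta\bar\omega(j).$$
Then $\mu_j=1-y^*$ and $x_j\in[\eta,2\eta]$. At most one high buyer has no high opponent, so (i) holds. Property (ii) follows from (16). For light $f$,
$$\tilde A_f(j)-\mu_j=y^*-y_f\ge3\eta/4\ge\rho,$$
which gives (iii) because $b_f(j)\le1$.

*Case 2*: $y^*\le\eta$. Take
$$\tilde a(j,s)=\lambda(j)\mathbf 1[K(s)=0]+\eta\,\hat a(j,s),\qquad \alpha(j)=\lambda(j)+2\eta\,\mathbf 1[j\ge t]+\eta\bar\omega(j).$$
We have $\lambda(j)-\eta\le\mu_j\le\lambda(j)+\eta\,\omega(j)$, where the upper bound comes from the prior $g^j$. Hence $x_j\in[\eta,4\eta]$, and (i) holds. As in (14), $\tau(j)\ge j/L+\eta t+\eta\bar\tau(j)$, so (ii) holds.

For light $f$, the number $X=\tilde A_f(j)-\mu_j$ is nonnegative and satisfies
$$X\ge\eta\big(A^1_f(j)-\omega(j)\big)-y_f\ge\eta\big(A^1_f(j)-\omega(j)-n\eta\big).$$
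Since $\rho\le n\eta$ and $1/L=\rho(n-1)/n$,
$$X+\frac1L\ge\frac{\rho}{n\eta}X+\frac{\rho(n-1)}n\ge\rho\,(b_f(j)-\eta).$$
Together with (16), this gives (iii). □

### 5.4 Small prior sets

Let $\Gamma_k(n,m)$ and $\Gamma^\pm_k(n,m)$ be the prices of symmetry when the suprema are restricted to $|\mathcal P|\le k$. The upper bound below distributes the $n$ roles among the types instead of among the buyers.

**Theorem 4** *Both $\Gamma_k(n,m)$ and $\Gamma_k^\pm(n,m)$ are at most $\min\{H_m,\ 2n(n+k+2)\}$. For fixed $n\ge2$, both are $\Theta(\min\{k,\ln m\})$, uniformly in $k\ge1$ and $m\ge2$.*

*Proof* The bound $H_m$ is Proposition 1. For the other upper bound, take a mechanism with worst case revenue $z>0$ and consider the polytope
$$\sigma_{jr}\ge0,\qquad \sum_r\sigma_{jr}=1\quad\forall j\in T,\qquad \sum_{j,r}\sigma_{jr}f_jP^r_f(j)\ge\frac zn\quad\forall f\in\mathcal P.$$
It contains $\sigma\equiv1/n$. A vertex has at most $m+k$ positive coordinates, and every type has at least one. So, outside a set $F$ of at most $k$ types, the vertex assigns each type $j$ to a single buyer $r(j)$. By (3),
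$$\sum_{j\notin F}f_jP_f^{r(j)}(j)+\sum_{j\in F}f_j\,j\ge\frac zn\qquad\forall f\in\mathcal P.\tag{17}$$

Let $\omega^r,\bar\omega^r,\bar\tau^r$ be given by Lemma 1 for buyer $r$. We use the price menu
$$\alpha(j)=1+\sum_r\bar\omega^r(j)+|\{i\in F:i\le j\}|,$$
for which $\tau(j)\ge\sum_r\bar\tau^r(j)+j\,\mathbf 1[j\in F]$. For $j\in F$ let $\tilde a=\tilde p=0$, so that the corrected payment is at least $j$. For $j\notin F$, write $r=r(j)$ and let $\tilde a(j,\cdot)$ be the average of $a^r(j,\cdot)$ over permutations of $s$.

If payments may be negative, use (16). By (6), the corrected rule has $P_f(j)\ge P^r_f(j)$ for $j\notin F$.

If payments must be nonnegative, let $\tilde p(j,\cdot)$ be one half of the average of $p^r(j,\cdot)$ over permutations, and apply Lemma 2. Comparing $h=h_j$ with a prior that attains $\omega^r(j)$, and using $p^r\ge0$, gives
$$jA^r_h(j)-\tfrac12P^r_h(j)\le j\,\omega^r(j).$$
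With (6) this yields $\frac12P^r_h(j)\le\bar\tau^r(j)$. Hence $q_j\ge0$, the corrected payments are nonnegative, and $P_f(j)\ge\frac12P^r_f(j)$ for all $f$.

In both cases, (17) shows that $n$ buyers using the corrected rule pay at least $z/2$ in total under every prior. Since $1\le\alpha\le n+k+1$, the corrected allocation lies in $[0,n+k+2]$. Dividing the rule by $n(n+k+2)$ proves the upper bound.

For the lower bound, let $N=\min\{\lfloor k/(n+1)\rfloor,\lfloor\frac12\log_2m\rfloor\}$. Both ratios are at least $1$, so we may assume that $N\ge1$ and that $m$ is large in terms of $n$. Use $\mathcal P_0$ with $Z=N$ and $j_l=\lfloor m/2^{N-l}\rfloor$. Then $|\mathcal P_0|\le k$, $j_1\ge\sqrt m$ and $j_l\le j_{l+1}/2$. Consequently
$$S\ge N/2,\qquad Q\le2N/\sqrt m\le\min\{1/N,\ 1/(6n^2)\}.$$
Propositions 2 and 3 give $\mathrm{OPT}(\mathcal P_0)/\mathrm{SYM}^\pm(\mathcal P_0)\ge N/(14n+12)$, which bounds both ratios from below. □

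*Remark 3* In the upper bound, $k$ counts only the priors in the seller's objective. If the buyers use $\mathcal P$ and the seller uses a single member of $\mathcal P$, the same proof bounds the loss by $2n(n+3)$. If the incentive constraints are imposed separately for each prior, averaging shows that there is no loss. The unbounded loss for fixed $n$ thus needs ambiguity aversion on both sides of the market.

## 6 Conclusion

We determined, to first order in $\ln m$, how much revenue symmetric direct mechanisms can lose when the seller and a fixed number of identical buyers share a finite prior set and are ambiguity averse. The factor is $c_n\ln m$ with nonnegative payments and $(1-1/n)\ln m$ without that constraint. For the mixed integer program of Koçyiğit et al. (2018), giving each of the two buyers his own variables can therefore multiply the optimal revenue by $(2/3+o(1))\ln m$, and by no more. The auction that achieves this gain is simple: up to a negligible correction, it sells to a buyer at his own bid when his opponent's bid is a low type other than the one assigned to him.

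Our lower bounds use priors without a monotone hazard rate, which the model with ambiguity averse buyers does not require. The exact price of symmetry under a monotone hazard condition remains open, as does its exact value for a given small number of priors.
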